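# Phase Transition of Hardness in Posterior Inference on Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large treewidth defeats join-tree algorithms on sparse random Bayesian networks, but it does not rule out other algorithms. We determine where inference becomes hard for all of them. The networks have two layers, binary hidden variables, and fixed positive tables satisfying a regularity condition that includes noisy-OR. The evidence is sampled from the network itself. Message passing finds the posterior of a given variable with probability $1-\beta$, where $\beta$ is the survival probability of an explicit branching process. We prove that, at every density, no polynomial-size circuit improves on this probability by a constant unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even if only $n^{\delta}$ bits of the posterior are required. Under a stronger worst-case assumption, polylogarithmically many bits are already hard.

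## 1 INTRODUCTION

Inference in Bayesian networks is NP-hard, whether exact or approximate [2, 3]. Bounded treewidth makes it tractable. If an adversary chooses the probability tables, then under standard assumptions essentially no weaker structural condition does so [4, 5].

Benchmark networks, however, are often random. Gao [1] studied random constraint satisfaction problems (CSPs) and two-layer networks with $n$ variables and $m$ constraints of order $d$. He showed that their treewidth is bounded for $m/n<1/(d(d-1))$ and linear above a larger constant. For graphs, Lee, Lee and Oum [6] closed the gap. Exact computation is fast below the giant component threshold [7]. Above it, lower bounds are known for particular representations [1, 8]. These leave open whether the inference problem itself has a phase transition.

Hardness on average for arbitrary algorithms is known for the permanent [9], the Sherrington–Kirkpatrick partition function [10] and clique counting [11]. These reductions concern exact values, and use either many random digits per weight or a polynomial of low degree. A sparse network with fixed tables offers neither.

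In this paper we reduce a worst-case NP-hard problem to approximating one posterior in such a network. The reduction gives the exact threshold, and also the largest fraction of queries that an efficient algorithm can answer above it. For noisy-OR networks the threshold can lie well inside the region of linear treewidth.

The idea is to hide a hard spin system in the random network, drawing its edges as long paths. Correlations decay along these paths, and the rest of the network interferes with them. We repair both defects by putting artificial weights, some of them negative, on a few variables. We then extrapolate to these weights from networks that look random.

Interpolation through gadgets and random self-reduction are classical [9, 12]. Our extrapolation lemma is a numerical version of Sudan's list decoder [13]; see [14] for a robust unique decoder. Our tilting lemma is in the spirit of [15, 16]. Nearly independent terminals in a random graph appear in [17], and our last step follows an idea of [18].

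Section 2 defines the models and proves three general lemmas. Section 3 constructs the planted instances. Section 4 proves the main theorem for weighted CSPs, and Section 5 applies it to Bayesian networks. Section 6 discusses its limits.

## 2 WEIGHTED CSPS AND BAYESIAN NETWORKS

### 2.1 THE RANDOM MODEL

Fix $d\ge2$, a density $\alpha>0$, a positive rational distribution $\pi$ on $\{0,1\}$, and a finite set $O$. For each $o\in O$ fix a *table* $f_o:\{0,1\}^d\to\mathbb Q\cap(0,1]$ and a positive function $g_o$ on $\{0,1\}^d$, with $\sum_o g_o\equiv1$.

**Definition 2.1** *In the random instance $I=\mathcal C(n,\alpha)$, each of $n$ variables independently receives a hidden type with law $\pi$. Each of $m=\lfloor\alpha n\rfloor$ constraints independently receives a uniform ordered scope of $d$ distinct variables. If their types form the vector $x$, the constraint receives table $f_o$ with probability $g_o(x)$.*

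Algorithms see the scopes and tables, but not the types. An assignment $x\in\{0,1\}^n$ has weight $\prod_v\pi(x_v)$ times the product of its table entries. Let $Z(I)$ be the total weight and $\mu_I$ the normalized distribution. The task is to compute
$$p(I)=\mu_I(x_1=1).$$

Constant functions $g_o$ give a random CSP with soft constraints. The choice $g_o=f_o$ gives a two-layer Bayesian network with evidence sampled from the network.

Words such as tree, path and component refer to the variable–constraint incidence graph. The distance between two variables is the number of constraints on a shortest path.

### 2.2 COUPLED TABLES AND THEIR BRANCHING PROCESS

**Definition 2.2** *A table is factorized if it is a product of unary functions. It is coupled if, for all positions $i\ne j$, summing out the other positions against any positive unary weights leaves a nonsingular $2\times2$ matrix. The model is regular if*

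1. *every table is factorized or coupled, and*
2. *for some $o$ and $i$, the vector $u(a)=\mathbb E[f_o(X)\mid X_i=a]$, with $X\sim\pi^{\otimes d}$, is not constant.*

For a coupled table and weights $(1-p_l,p_l)$, the determinant is a polynomial with no zero in the open cube. The Łojasiewicz inequality [20, Corollary 2.6.7] therefore gives a constant $C$ with
$$|\det|\ge C^{-1}\prod_l\big(p_l(1-p_l)\big)^C.\tag{1}$$

The *ball* of radius $R$ consists of all constraints containing a variable at distance less than $R$ from variable 1, together with their variables. Variables at distance less than $R$ form its *interior*, and the others form its *boundary*.

For fixed $R$, breadth-first exploration shows that the typed ball converges in law to a branching tree. For each $(o,i,x)$ with $x_i=a$, a variable of type $a$ occupies position $i$ in a Poisson number of new constraints with table $f_o$ and types $x$. The mean of this number is
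$$\lambda(o,i,x)=\alpha g_o(x)\prod_{l\ne i}\pi(x_l).$$
Keeping only coupled constraints gives a two-type process with mean matrix
$$M(a,b)=\sum_{o\text{ coupled}}\ \sum_{i\ne j}\ \sum_{x:\,x_i=a,\,x_j=b}\lambda(o,i,x).\tag{2}$$
Let $c$ be its largest eigenvalue, and let $\beta$ be the survival probability from a root with law $\pi$. Then $\beta>0$ exactly when $c>1$, and on survival the generation sizes tend to infinity almost surely [21, Chapter V].

### 2.3 THREE GENERAL LEMMAS

The first lemma removes the need for any correlation decay assumption.

**Lemma 2.1** *For every distribution $\mu$ on $\{0,1\}^V$ there is $h\in[0,1]^V$ such that $\nu(x)\propto\mu(x)e^{\langle h,x\rangle}$ has mean $h$ and satisfies $\mathbb E_\nu e^{\langle u,x-h\rangle}\le e^{\|u\|^2/2}$ for all $u$.*

*Proof:* Let $h$ maximize $\Psi(h)=\ln\mathbb E_\mu e^{\langle h,x\rangle}-\|h\|^2/2$. The two claims are $\nabla\Psi(h)=0$ and $\Psi(h+u)\le\Psi(h)$. ∎

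**Lemma 2.2** *Fix $\gamma\in(0,1]$ and $j=\lceil6/\gamma\rceil$. Let $X\ge2$ and $S\subseteq\{1,\dots,X\}$, with $|S|\ge X^\gamma$. There are rationals $c_1,\dots,c_j$ and a set $\mathcal E$ of $O(1)$ integers, all of bit length $O(\log X)$, such that every integer in $[0,X^\gamma]$ has the form*
$$e+\sum_i c_i(x_i-x_i'),\qquad e\in\mathcal E,\quad x_i,x_i'\in S.$$

*Proof:* Choose an arithmetic progression $P\subseteq\{1,\dots,X\}$ maximizing $|S\cap P|/|P|^{\gamma/2}$, and put $\ell=|P|$. Map $P$ affinely onto $\{0,\dots,\ell-1\}$, and let $S'$ be the image of $S\cap P$. By maximality, $\ell\ge|S'|\ge(\ell X)^{\gamma/2}$, and a progression with $t$ terms contains at most a fraction $(t/\ell)^{\gamma/2}$ of $S'$.

Draw $x,x'$ independently and uniformly from $(S')^j$ and put $z=x-x'$. Then $\Pr\{z=0\}\le\ell^{-3}$. For $z\neq0$ let $H=\|z\|_\infty/\gcd(z)$. If $t\le H<2t$, there are at most $\ell/t$ possible gcds. Given the gcd and $x'$, each $x_i$ lies in a progression with at most $4t$ terms. So this event has probability at most $(\ell/t)(4t/\ell)^3$. Summing over dyadic $t\le\ell$ gives $\mathbb E[1/H;\,z\ne0]=O(1/\ell)$.

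For uniform $a\in\{1,\dots,\ell\}^j$ and fixed $z\neq0$, we have $\Pr\{a\cdot z=0\}\le2^j/(H\ell)$. Indeed, divide $z$ by its gcd and suppose $|z_1|=H$. Then $a_2,\dots,a_j$ must satisfy a primitive linear congruence modulo $H$, each residue has probability at most $2/H$, and $a_1$ is determined.

Hence some $a$ has $\Pr\{a\cdot x=a\cdot x'\}=O(\ell^{-2})$. The set $T=\{a\cdot x\}\subseteq[0,j\ell^2]$ then has size $\Omega(\ell^2)$. As in Ruzsa's covering lemma [22], choose a maximal set of integers $\mathcal E\subseteq[0,\ell^2]$ with disjoint translates $e+T$. It has $O(1)$ elements, and $\mathcal E+T-T$ contains every integer in $[0,\ell^2]$. Finally, $\ell^2\ge X^\gamma$. ∎

**Lemma 2.3** *For fixed $r,\ell$ and $\varepsilon\in(0,1)$ there are $q,C$ with the following property. Suppose that:*

1. *$u,v$ are real polynomials in $t_1,\dots,t_r$, of degree at most $D_i\ge1$ in $t_i$, with coefficients at most $2^s$ in absolute value.*
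2. *The sets $T_i\subset\mathbb Q$ satisfy $CD_i\le|T_i|\le s$. Their elements and the coordinates of $t^*\in\mathbb Q^r$ have bit length at most $s$, and $|v(t^*)|\ge2^{-s}$.*
3. *Each $t\in\prod_iT_i$ has a list of at most $\ell$ rationals in $[0,1]$. For a fraction at least $\varepsilon$ of these points, some entry is within $2^{-s^C}$ of $u(t)/v(t)$.*

*From the lists one can compute, in time polynomial in $s$ and their length, at most $q$ numbers of which one is within $2^{-s}$ of $u(t^*)/v(t^*)$.*

*Proof:* Put $q=\lceil\ell(2r/\varepsilon)^r\rceil$ and $\theta=2^{-s^C}$. The exponents $O(1)$ below do not depend on $C$.

Counting coefficients shows that some nonzero $Q(t,Y)$, of degree at most $\varepsilon|T_i|/(2r)$ in $t_i$ and at most $q$ in $Y$, vanishes at all listed pairs. Compute one, scaled so that its largest coefficient has absolute value 1.

The polynomial $R=v^qQ(t,u/v)$ has absolute value at most $2^{s^{O(1)}}\theta$ at the good points. For large $C$, its degree in $t_i$ is less than $\varepsilon|T_i|/r$. By the Schwartz–Zippel bound, evaluation at the good points is injective on polynomials of these degrees. The evaluation matrix has size and bit length $s^{O(1)}$. Cramer's rule therefore bounds all coefficients of $R$ by $2^{s^{O(1)}}\theta$.

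Consider the grid $t^*+2^{-s^{C'}}\{0,\dots,s\}^r$. For a suitable constant $C'$, on this grid $|v|\ge2^{-s-1}$ and $u/v$ is within $2^{-s-1}$ of its value at $t^*$. By Cramer's rule again, at some grid point $t'$ the polynomial $Q(t',\cdot)$ has a coefficient of size at least $2^{-s^{O(1)}}$. Find such a point by search. For $y=u(t')/v(t')$ we have $|Q(t',y)|\le2^{s^{O(1)}}\theta$.

Let $\Delta$ be the smaller of 1 and the distance from $y$ to the complex roots of $Q(t',\cdot)$. Each root $\xi$ satisfies $|y-\xi|\ge\max(1,|\xi|)\,\Delta/(2+|y|)$. Factoring the polynomial gives $|Q(t',y)|\ge2^{-s^{O(1)}}\Delta^q$. So $\Delta\le2^{-s-2}$ for large $C$. Output approximations to the real parts of the roots. ∎

## 3 GADGETS AND PLANTED INSTANCES

Throughout this section the model is regular and $c>1$.

### 3.1 TREE GADGETS

The *output* of a rooted tree is the vector of its total weights given the root value, omitting the prior of the root. A *link* is a constraint with a fixed coupled table, whose variables in positions $3,\dots,d$ occur nowhere else. Summing these out gives a positive nonsingular matrix $E$.

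**Lemma 3.1** *There is a constant $b$ such that every rational $2\times2$ matrix $Y$ equals $D_0ED_1\cdots ED_b$, with rational diagonal matrices $D_i$ of bit length linear in that of $Y$.*

*Proof:* Let $\chi=E_{00}E_{11}/(E_{01}E_{10})$, so $\chi>0$ and $\chi\ne1$. The $(i,j)$ entry of $E\,\mathrm{diag}(1,\tau)E$ vanishes exactly when $\tau=\tau_0\chi^{-i-j}$, for a fixed $\tau_0\neq0$. By choosing $\tau$ and rescaling rows and columns we obtain the identity, $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The products of the last two are $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and its transpose. Diagonal conjugation gives all unitriangular matrices. Apply Gaussian elimination to $Y$, and pad with identities. ∎

A *coupler* is a path of $b$ links. With suitable extra weights on its $b+1$ path variables, it realizes any rational matrix.

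**Lemma 3.2** *There is a constant $A$ such that for every large $K$ the following trees exist. Each has at most $A\log K$ constraints and maximum degree at most $A$. Within each family, all trees have the same size.*

1. *There are $K^2$ trees, called probes, with outputs proportional to $(1,\tau)$ for distinct rationals $\tau$.*
2. *For each $y\in\{1,\dots,K^{12}\}^2$ there is a tree $T(y)$ with at most $A$ marks, each naming a variable and an index $i\le A$. There are rationals $\tau_1^*,\dots,\tau_A^*$, independent of $y$, such that giving each mark the extra weight $(1,\tau_i^*)$ makes the output a nonzero multiple of $y$.*

*All these rationals and multipliers have bit length $O(\log K)$.*

*Proof:* Let $u$ be the vector in Definition 2.2. Adding a link above a root applies $F_0=E\,\mathrm{diag}(\pi)$ to the output. If we first attach a pendant constraint with output $u$, we apply $F_1=F_0\,\mathrm{diag}(u)$.

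The positive matrices $F_0F_1$ and $F_1F_0$ have different Perron directions. Indeed, $F_1$ maps the first direction to the second, and $F_0$ maps the second to the first. A common direction would be fixed by both, forcing $u$ to be constant.

Let $P_0,P_1$ be equal high powers of these two products. They map the nonnegative quadrant into disjoint cones of directions. So the products $P_w$, $w\in\{0,1\}^\ell$, send $(1,1)$ to $2^\ell$ different directions. This proves part 1.

Scale $P_0,P_1$ by a common factor to make them integral. They have the same determinant $\Delta\neq0$. The integers $x_w=P_w(0,0)P_w(1,1)$ are at most $2^{O(\ell)}$. Given $x_w$, the product of the off-diagonal entries is $x_w-\Delta^\ell>0$. By the divisor bound, only $2^{o(\ell)}$ words share a value of $x_w$. Thus there are at least $2^{\ell/2}$ values. For some $\ell=O(\log K)$, Lemma 2.2 writes every integer up to $K^{12}$ as a bounded linear expression in the $x_w$, using $O(1)$ fixed constants.

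We evaluate this expression by a tree. Identifying roots multiplies outputs coordinatewise. A marked coupler applies any fixed invertible matrix up to a scalar, since its diagonal factors are then invertible. These operations allow two steps.

- *Producing $x_w$.* Multiply the first column of $P_w$ by its second column with the coordinates swapped. The result is $(x_w,x_w-\Delta^\ell)$, which a fixed invertible matrix sends to $(1,x_w)$.
- *Addition.* From $(1,x)$ and $(1,x')$, form $(x,1)$, then $(x,x')$, then $(x,x+x')$. Multiplying by another copy of $(1,x)$ gives $x\cdot(1,x+x')$.

Addition needs $x\ne0$, so we start the sum with a large constant and subtract it at the end. Finally, multiply $(y_0,1)$ by $(1,y_1)$. We have used $O(1)$ couplers and word trees, in an arrangement of the same size for every $y$. ∎

### 3.2 THE PLANTED MODEL

There is $h_0>0$ such that, on every large even number of vertices, some cubic graph has edge expansion at least $h_0$ [23]. For a large integer $k$, take such graphs $H_0,\dots,H_{k-1}$, each on $2k(k-1)$ vertices. Add a perfect matching of *cross edges*, with $2k$ edges between each pair of graphs. Join one further *query vertex* to a vertex of $H_0$. The resulting graph $H$ has $O(k^3)$ edges and maximum degree 5. Orient its edges, with the query edge pointing away from the query vertex.

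Put $\delta=k^{-\lceil4/h_0\rceil}$. A *setting* $\Gamma$ gives each cross edge a $2\times2$ matrix with entries in $\{\frac14,\frac12,1,2,4\}$, and every other edge the matrix $\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)$. Let $p(\Gamma)$ be the probability that the query vertex has value 1 in this spin system.

Our parameters are
$$L=\lceil a\ln k\rceil,\quad N=k^{C_1},\quad n=k^J\ \ (J_0\le J\le k),\quad K_1=k^5,\quad K_2=2N.$$
The constants $a$, $C_1\ge5$ and $J_0$ are chosen in that order. All estimates are for $k\to\infty$, uniformly in $J$.

Condition $\mathcal C(n,\alpha)$ on all types, with $\pi(i)n+O(n^{2/3})$ variables of type $i$, and on the ball. We require the ball to be a tree of bounded size, with $B$ designated boundary variables of one type, each joined to variable 1 by coupled constraints. Call this conditional law the *null law*. Under it, the remaining constraints are independent and avoid the interior of the ball.

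A *segment* is a path of $L$ coupled constraints, each having $d-2$ further variables of its own. A constraint on it has a *label* $(o,i,j,x)$, giving its table, the positions where the path enters and leaves, and its types. Let $M\xi=c\xi$ with $\xi>0$. Given the entering type $x_i$, the label is drawn with probability
$$\frac{\lambda(o,i,x)\,\xi(x_j)}{c\,\xi(x_i)}.\tag{3}$$
The last constraint instead gets a fixed label with the required entering type and with leaving type 0. Different segments are labelled independently.

**Definition 3.1** *A pattern is built as follows.*

1. *Replace each edge of $H$ by a wire: an alternating chain of $J$ segments and $J$ couplers, starting with a segment. The query vertex becomes the anchor, and has the type of the designated variables.*
2. *The other vertices of $H$ and the path variables of couplers are the sockets of group 1. Add $N$ isolated variables of each type as the sockets of group 2.*
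3. *At each socket of group $i$, attach a tree $T(y)$ from Lemma 3.2 with $K=K_i$, and attach a probe at each of its marks. These attachments are the gadgets.*

*The sockets of group 2 and the segment variables that are not sockets are open. All other variables are closed and have type 0.*

Group $i$ has at most $K_i$ sockets. Each component of the pattern has size $O(k^4\log k)$, which is less than $k^5$.

**Definition 3.2** *To plant a pattern, send its anchor to a uniform designated variable. Send its other variables outside the ball by a uniform type-preserving injection. Put its constraints in uniform distinct unused positions of the constraint list. Draw the remaining constraints from the null law, conditioned to avoid closed variables.*

These remaining constraints form the *base instance* $G$, on the variables that are neither closed nor interior. Deleting the gadgets from the planted instance leaves the *skeleton*. Gadget sizes are fixed, so the law of the skeleton does not depend on which gadgets are used.

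### 3.3 PLANTED INSTANCES LOOK RANDOM

**Lemma 3.3** *There is $a$, depending only on the model, such that for every $C_1$ and sufficiently large $J_0$ the following holds. For every choice of gadgets, the planted and null laws are within total variation distance $O(B^{-1/2})+o(1)$. The implied constant depends only on the model.*

*Proof:* Let $\omega$ denote the labels and the placement. Let $\Omega_\omega$ be the event that the chosen positions hold the chosen constraints and that no other constraint contains a closed variable. The planted law is the average of the null laws conditioned on $\Omega_\omega$. So its density has second moment
$$\chi=\mathbb E_{\omega,\omega'}\frac{\Pr(\Omega_\omega\cap\Omega_{\omega'})}{\Pr(\Omega_\omega)\Pr(\Omega_{\omega'})},$$
and the distance is at most $\sqrt{\chi-1}$. Take $J_0$ so large that the pattern has size at most $n^{1/4}$.

*The weight of an overlap.* Fix $\omega$. Let $S$ be the set of pattern constraints that $\omega'$ puts in positions also used by $\omega$. For $C\in S$, let $\iota(C)$ be the constraint that $\omega$ puts there. The intersection is empty unless the two placed constraints coincide for all $C\in S$. In that case $\iota$ embeds the incidence graph of $S$ in the pattern.

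Call $C\in S$ *inner* if it has both a predecessor and a successor in its segment, and both are in $S$. All other members of $S$ are *outer*. Suppose $z$ variables are closed in both copies. Each of them lies in an outer constraint. A random scope avoids $t\le2n^{1/4}$ given variables with probability $\exp(-dt/n+O(t^2/n^2))$. Hence the ratio in $\chi$ is at most
$$(1+o(1))\,e^{\alpha dz}\prod_{C\in S}\frac{n^d}{g_C},\tag{4}$$
where $g_C$ is the value $g_o(x)$ for $\iota(C)$.

The probability that $\omega'$ produces a given $(S,\iota)$ compatibly is at most $1+o(1)$ times the product of three factors.

- Positions contribute $(\alpha n)^{-|S|}$.
- The label of an inner constraint is forced, since $\iota$ specifies its table, its types and the variables shared with its neighbours. By (3), a maximal stretch of inner constraints contributes $O(1)\prod\lambda(o,i,x)/c$.
- Given the labels, each variable of $S$ has a forced image. A variable of type $i$ contributes $1/(\pi(i)n)$, except that the anchor contributes $1/B$.

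On multiplying by (4), the factors $\alpha$, $g_C$ and $\pi$ cancel at inner constraints. A component $R$ of $S$ with cycle rank $\kappa$ has $(d-1)|R|+1-\kappa$ variables. So it contributes at most
$$w(R)=C_0^{\#\text{outer}}\,c^{-\#\text{inner}}\,n^{\kappa-1},$$
with an extra factor $n/B$ if it contains the anchor. Here $C_0$ depends only on the model. Therefore
$$\chi\le(1+o(1))\exp\Big(\max_\omega\sum_{(R,\iota)}w(R)\Big),\tag{5}$$
where the sum is over connected nonempty $R$ and their compatible embeddings.

*Counting overlaps.* A gadget of group 2 is a tree of bounded degree and size $O(\log N)$. All $R$ inside such gadgets contribute $N^{O(1)}/n$ in total.

Now let $R$ lie in the main component and contain exactly $j$ complete segments. Deleting the segment constraints and open variables splits the main component into *blocks*. Each block is a tree of bounded degree and size $O(\log k)$, and meets at most five segments. The set $R$ meets at most $j+1$ blocks. It is thus a union of at most $10(j+1)$ pieces, each a subtree of a block or a run of consecutive constraints in a segment.

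Once the component containing $\iota(R)$ is fixed, each piece and its image can be specified in $k^{O(1)}$ ways. For a subtree this follows from bounded degree and logarithmic size. For a run it suffices to give its end constraints and their images, because every cycle of the pattern has more than $2L$ constraints.

Each piece has $O(\log k)$ outer constraints. So the number of choices, multiplied by $C_0^{\#\text{outer}}$, is at most $k^{A_1(j+1)}$, where $A_1$ does not depend on $a$, $C_1$ or $J$.

There are at least $(L-2)j$ inner constraints. Cutting each complete wire once makes $R$ a forest, so $\kappa\le j/J$ and $n^\kappa\le k^j$. Choose $a$ so that $c^{L-2}\ge k^{2A_1+2}$. There are three cases.

- Sets without the anchor contribute at most $(2N+1)k^{A_1}n^{-1}\sum_{j\ge0}k^{-j}$.
- Sets with the anchor must map into the main component. Those with $j\ge1$ contribute at most $\sum_{j\ge1}k^{-j}$.
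- A set with the anchor and $j=0$ consists of the first $t<L$ constraints of the query wire. The anchor must map to the anchor, which forces $\iota$. These sets contribute $O(B^{-1})\sum_tc^{-t}=O(1/B)$.

For large $J_0$, the sum in (5) is $O(1/B)+o(1)$. ∎

### 3.4 THE SKELETON SIMULATES EVERY SETTING

Let $y$ give each socket an extra weight vector in $\mathbb R^2$. Let $\Phi_i(y)$ be the resulting total weight of the skeleton with $x_1=i$, divided by $Z(G)$. Put $\Phi=\Phi_0+\Phi_1$. These functions are linear in the vector at each socket.

**Lemma 3.4** *Given $a$, there are integers $C_1$ and $r$ such that, for large $J_0$, the skeleton has the following property with probability $1-o(1)$. For every setting $\Gamma$ there are integer weights $y=y(\Gamma)$, of absolute value less than $k^r$, with*
$$\Phi(y)\ge\tfrac12,\qquad \Phi_1(y)/\Phi(y)=p(\Gamma)+o(1).$$
*The weight at each socket depends on the matrices of at most five edges.*

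*Proof:* Let $U$ be the set of sockets of group 2. Let $W$ consist of the open segment variables and the boundary of the ball. Then $|W|\le k^5$, and $V=U\cup W$ has at most $3N$ elements.

*Tilting.* Apply Lemma 2.1 to the marginal of $\mu_G$ on $V$, obtaining $h$ and $\nu$. Put $\rho_v=\lceil Ne^{h_v}\rceil/N$ and $\tilde\nu\propto\mu_G\prod_{v\in V}\rho_v^{x_v}$. On $V$ we have $\tilde\nu\le e^3\nu$. Give each $v\in U$ the weight $(1,\rho_v)$. For $S\subseteq W$ define
$$\kappa(S)=\mathbb E_{\tilde\nu}\prod_{w\in S}(x_w-h_w).$$

*Inverting the segments.* Treat the ball as part of the first segment of the query wire, so that this segment starts at variable 1. The set $W$ splits into sets $W_s$, one for each segment $s$.

Let $T_s(x_{W_s})$ be the weight matrix between the ends of $s$, multiplied by $\prod_{w\in W_s}\rho_w^{-x_w}$. For the first segment, include the priors of the interior variables and sum out those other than variable 1. The entries of $T_s$ lie in $[0,1]$. Expand
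$$T_s=\sum_{S\subseteq W_s}\hat T_s(S)\prod_{w\in S}(x_w-h_w).$$
The entries of $\hat T_s(S)$ are averaged finite differences, so their absolute values are at most $2^{|S|}$.

The matrix $A_s=\hat T_s(\emptyset)$ is the average of $T_s$ over independent variables with means $h_w$. It is a product of $O(L)$ diagonal matrices and matrices of coupled tables. Since the tables are positive and $h$ is the mean of $\nu$,
$$\min(h_w,1-h_w)\ge e^{-O(1+\deg_Gw)}.$$
By a binomial tail bound, with probability $1-o(1)$ every segment satisfies $\sum_{w\in W_s}\deg_Gw=O(\log k)$. Then (1) gives $|\det A_s|\ge k^{-O(1)}$, with an exponent independent of $C_1$.

Let $\Gamma_s$ be the matrix of the edge if $s$ is last on its wire, and the identity otherwise. Put $\delta'=\delta k^{-5}$. Let $Y_s$ be $A_s^{-1}\Gamma_s$ rounded to multiples of $\delta'/4$. If $\eta$ is a sufficiently small fixed power of $1/k$, then entrywise
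$$|A_sY_s-\Gamma_s|+\sum_{S\ne\emptyset}\eta^{|S|}\,|\hat T_s(S)Y_s|\le\delta'.\tag{6}$$
By Lemma 3.1, make the coupler after $s$ realize $Y_s$. Multiply weights where couplers meet, and cancel the prior at every socket of group 1. All weights have bit length $O(\log k)$.

*Bounding the interference.* The law of $G$ is invariant under type-preserving permutations of $V$, and $h$ depends only on $G$ and $V$. We may therefore condition on $G$ and $V$ and assign the roles within $V$ at random. Each type has $N$ more members in $V$ than in $W$. So $j$ specified variables of $W$ land on any given tuple with probability at most $N^{-j}$. For $|S|=j\ge1$, summing over all tuples gives
$$\mathbb E\,\kappa(S)^2\le N^{-j}\,\mathbb E_{x,x'\sim\tilde\nu}\langle x-h,x'-h\rangle^j\le2e^6(3j/N)^{j/2}.$$
The last step is the subgaussian moment bound from Lemma 2.1, applied with $x'$ fixed and $\|x'-h\|^2\le3N$.

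Choose $N\ge k^{30}\eta^{-4}$. By Markov's inequality, the probability that some nonempty $S$ has $|\kappa(S)|>\eta^{|S|}$ is at most
$$O(1)\big((1+k^{-6})^{k^5}-1\big)=o(1).$$

*Summing the expansion.* Let $Z_i(\cdot)$ be the partition function of $H$, with each edge subdivided into $J$ edges carrying the indicated matrices and with query value $i$. Our weights give
$$\Phi_i(y)=\Lambda\sum_{(S_s)}\kappa\Big(\bigcup_sS_s\Big)\,Z_i\big((\hat T_s(S_s)Y_s)_s\big),\qquad \Lambda=\mathbb E_{\mu_G}\prod_{v\in V}\rho_v^{x_v}\ge1.$$
Let $\mathbf 1$ be the all-ones matrix. By (6) and multilinearity,
$$|\Phi_i(y)/\Lambda-Z_i((\Gamma_s))|\le Z_i((\Gamma_s+\delta'\mathbf 1))-Z_i((\Gamma_s)).$$
The added terms change the product along a wire by $O(J\delta')$ in each entry. That product has entries at least $\delta$, so the relative change is $O(k^{-4})$. There are $O(k^3)$ wires. Hence $\Phi_i(y)=(1+o(1))\Lambda Z_i((\Gamma_s))$.

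To get the lower bound on $\Phi$, multiply the weight at one internal socket of each cross wire by 4. The all-zero configuration of $H$ then has weight at least 1, so $\Phi\ge\frac12$. Finally, clear denominators at each socket. Neither operation changes $\Phi_1/\Phi$. ∎

## 4 HARDNESS OF RANDOM CSPS

**Theorem 4.1** *Let the model be regular, with any density $\alpha>0$.*

1. *A polynomial-time algorithm computes $p(I)$ exactly with probability at least $1-\beta-o(1)$.*
2. *If $c>1$, then for every $\varepsilon>0$ there is $C$ with the following property. Let $k$ be large and $n=k^J$, for an integer $C\le J\le k$. Suppose a circuit of size $S$ computes $p(I)$ within $2^{-k^C}$ with probability at least $1-\beta+\varepsilon$. Then Independent Set on graphs with at most $k/C$ vertices has a circuit of size $(nS)^C$.*

*Proof:* For part 1, absorb the factorized tables into unary weights. If the remaining component of variable 1 is a tree, run message passing on it. By Section 2.2, this happens with probability at least $1-\beta-o(1)$.

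For part 2, we always relabel the constraints and the variables other than variable 1 at random before calling the circuit. Its success probability on an instance then depends only on the rooted isomorphism class.

*Step 1: choosing the ball.* Take $B$ so large that the distance in Lemma 3.3 is at most $\varepsilon/4$ for large $k$. For a large fixed radius, the following event has probability at least $\beta-\varepsilon/2$: the type counts are typical, and the ball is one of finitely many trees in which at least $2B$ boundary variables are joined to variable 1 by coupled constraints. Of these variables, $B$ share a type.

The circuit therefore succeeds with probability at least $\varepsilon/2$ under some null law. By Lemma 3.3, it succeeds with probability at least $\varepsilon/4$ under the planted law, for every choice of gadgets.

*Step 2: choosing the skeleton.* For $i=1,2$, fix two disjoint sets of $K_i^2$ primes below $K_i^3$, and draw $t_i$ and $t_i'$ uniformly from them. Give each coordinate at each socket of group $i$ the value
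$$y=t_i\zeta+t_i'\zeta'.\tag{7}$$
The *masks* $\zeta,\zeta'$ are independent uniform integers in $(K_i^8,2K_i^8]$. Attach the corresponding trees $T(y)$. For each group and mark index, choose one uniform probe and use it at all such marks.

This choice is independent of the skeleton. So with probability at least $\varepsilon/8$ over the skeleton, the conditional success probability is at least $\theta=\varepsilon/8$. Fix such a skeleton that also satisfies Lemma 3.4, and build it into our circuit.

*Step 3: extrapolating over probes.* Fix weights $y$ with entries in $\{1,\dots,K_i^{12}\}$ in group $i$. Attach the trees $T(y)$, and give the marks formal weights $(1,\tau)$, with one indeterminate for each group and index. Let $v(\tau)$ be the total weight divided by $Z(G)$, and let $u(\tau)$ be its part with $x_1=1$.

These polynomials have $2A$ indeterminates, and degree at most $AK_i$ in those of group $i$. Their coefficients are expectations under $\mu_G$ of quantities bounded by $2^{k^{O(1)}}$. On the grid of probe values, $u/v$ is the marginal $p(I)$ of an actual instance. At $\tau^*$, Lemma 3.2 gives $u/v=\Phi_1(y)/\Phi(y)$. Since $y$ and the tables are positive, we also have $|v(\tau^*)|\ge2^{-k^{O(1)}}$.

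Call the circuit at every grid point, clip its answers to $[0,1]$, and apply Lemma 2.3 with agreement $\theta/2$. When $y$ has law (7), this agreement is reached with probability at least $\theta/2$. We then get a list of constant length containing $\Phi_1(y)/\Phi(y)$ to any prescribed polynomial number of bits, provided that $C$ is large enough.

*Step 4: extrapolating over weights.* Given a setting $\Gamma$, write $y(\Gamma)=\sum_{l<r}k^lb_l$, where the $b_l$ are integer arrays with entries of absolute value less than $k$. Draw the masks once. At the sockets of group $i$ put
$$y(z,t,t')=\sum_{l<r}z_{i,l}\,b_l+t_i\zeta+t_i'\zeta'.\tag{8}$$
Let $z_{i,l}$ range over $\{1,\dots,K_i^2\}$, and let $t_i,t_i'$ range over their sets of primes. All entries of (8) lie in $\{1,\dots,K_i^{12}\}$.

At a fixed grid point, the first sum in (8) has entries of absolute value at most $K_i^3$. Since $t_i$ and $t_i'$ are coprime, this sum can be absorbed by shifting each mask by at most $K_i^6$. There are at most $4K_i$ masks, each uniform on $K_i^8$ values. Thus (8) is within total variation distance $o(1)$ of (7) with the same primes, whatever $\Gamma$ is.

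Run Step 3 at every grid point. The expected fraction of successful lists is at least $\theta/2-o(1)$. So with probability at least $\theta/6$, this fraction is at least $\theta/6$.

Apply Lemma 2.3 to $\Phi_1$ and $\Phi$ composed with (8). These polynomials have degree at most $K_i$ in each indeterminate of group $i$, and coefficients bounded by $2^{k^{O(1)}}$. The target is $z_{i,l}=k^l$, $t_i=t_i'=0$, where $y=y(\Gamma)$ and $\Phi\ge\frac12$.

Repeat a constant number of times. For every $\Gamma$ we obtain at most $q$ numbers, and with probability at least $0.95$ one of them is $p(\Gamma)+o(1)$. The constant $q$ depends only on the model and $\varepsilon$. We have made $k^{O(1)}$ calls to the circuit.

*Step 5: encoding Independent Set.* To ask whether a graph $F$ has an independent set of size $t$, take two disjoint copies of $F$ and join them completely to $2t-1$ new independent vertices. Distinguish one new vertex. It lies in no maximum independent set if the answer is yes, and in all of them otherwise.

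Put $j=20q$. Take the disjoint union of $j$ such graphs, padded with isolated vertices to have vertex set $\{1,\dots,k-1\}$, with distinguished vertices $1,\dots,j$. Let $a_i\in\{0,1\}$ indicate whether vertex $i$ lies in the maximum independent sets. Give $x\in\{0,1\}^{\{0,\dots,k-1\}}$ the weight $2^{\varphi(x)}$, where
$$\varphi(x)=2k\sum_{i\ge1}x_i-4k\sum_{ii'\text{ an edge}}x_ix_{i'}+x_0\sum_{i=1}^j2^ix_i.$$
The first two terms are maximized exactly by the maximum independent sets, and every other choice loses at least $2k$. So the odds of $x_0=1$ are $(1+o(1))\,2^{\sum_i2^ia_i}$.

Realize these weights on the cross edges of $H$ as follows.

- For an edge $ii'$, put $4^{-x_ix_{i'}}$ on each cross edge between $H_i$ and $H_{i'}$.
- Put $2^{x_i}$ on each cross edge between $H_0$ and $H_i$. If $i\le j$, multiply $2^i$ of these by $2^{x_0x_i}$.
- Put the constant 1 on all other cross edges.

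Compare any configuration of $H$ with the one in which each expander takes its majority value. If $t$ vertices are changed, the ratio of their weights is at most $(16\delta^{h_0})^t$. Configurations that are not constant on every expander thus have relative weight at most $(1+16k^{-4})^{O(k^3)}-1=o(1)$. The query vertex agrees with its neighbour with probability $1-o(1)$.

So $p(\Gamma)+o(1)$ determines $(a_1,\dots,a_j)$. Step 4 now gives at most $q$ candidate vectors, including the true one with probability at least $0.95$.

*Step 6: removing the list.* Let $\mathcal D$ be any distribution on inputs with at most $k/(5j)$ vertices. Draw $j$ independent inputs from $\mathcal D$ and a uniform index $i$. Given the true bits outside position $i$, guess $a_i$ from the first candidate that agrees with them.

The guess fails only if the true vector is missing, or some candidate differs from it exactly at $i$. This has probability at most $0.05+q/j=0.1$. Fixing the index, the other inputs, their answers and all random choices gives a deterministic circuit that is correct with probability at least $0.9$ under $\mathcal D$.

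By the minimax theorem, some distribution over such circuits is correct with probability at least $0.9$ on each input. The majority of $O(k^2)$ suitably chosen samples is correct on all inputs. Its size is $k^{O(1)}(S+n^{O(1)})$. ∎

**Corollary 4.1** *Let the model be regular with $c>1$, and fix $\varepsilon>0$. No polynomial-size circuit family computes $p(I)$ within $2^{-b(n)}$ with probability at least $1-\beta+\varepsilon$ for all large $n$, in either of the following cases:*

1. *$b(n)=n^{\delta}$ for any fixed $\delta>0$, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*
2. *$b(n)=(\log n)^{C'}$ for a sufficiently large constant $C'$, and for some $\gamma\in(0,1)$ Independent Set on $k$ vertices has no circuits of size $O(2^{k^\gamma})$.*

*Proof:* In case 1, take a constant $J\ge\max(C,C/\delta)$. In case 2, take $J=\lceil k^{\gamma/2}\rceil$ and $C'\ge2C/\gamma$. ∎

Randomized algorithms are covered by fixing their random bits. If all tables are coupled, the rows of $M$ sum to $\alpha d(d-1)$. The threshold is then $1/(d(d-1))$, the lower end of the interval in [1].

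## 5 HARDNESS OF BAYESIAN NETWORKS

Consider a two-layer network with $n$ independent diseases of prior $\pi$, and $\lfloor\alpha n\rfloor$ symptoms with $d$ random parents each. A symptom whose parents have values $x$ yields the finding $o$ with probability $f_o(x)$. A finding may also record which table from a finite library was drawn, or that the symptom was not observed. Sample the diseases and the findings, and reveal the findings.

**Theorem 5.1** *Suppose the likelihoods $f_o$ are positive, rational and regular. Define $c$ and $\beta$ by (2) with $g_o=f_o$.*

1. *If $c\le1$, the posterior of a given disease can be computed exactly in polynomial time with probability $1-o(1)$.*
2. *If $c>1$, this can be done with probability $1-\beta-o(1)$, where $\beta>0$. Under either assumption of Corollary 4.1, no polynomial-size circuit family achieves probability $1-\beta+\varepsilon$ for all large $n$, even at the precision stated there.*

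*Proof:* The sampled diseases are the hidden types of Definition 2.1, and the posterior is $p(I)$. Apply Theorem 4.1 and Corollary 4.1. ∎

For $d=2$, every positive table is either factorized or nonsingular. The theorem then covers all positive rational tables in which the finding is statistically dependent on at least one individual parent.

For any $d$, it covers noisy-OR with a leak. Here a negative finding has probability $q_0\prod_iq_i^{x_i}$, with all $q_i\in(0,1)$. This table is factorized, the fact behind Heckerman's algorithm [19]. For a positive finding, averaging over all but two parents gives determinant $-Q(1-q_i)(1-q_j)$ for some $Q>0$, so that table is coupled. Condition 2 of Definition 2.2 holds because $q_i<1$.

**Corollary 5.1** *For noisy-OR with $q_1=\dots=q_d=q$, the threshold in Theorem 5.1 is $\alpha=1/(d(d-1)\varrho)$, where $\varrho<1$ is the largest eigenvalue of*
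$$\Big(\pi(b)\big[1-q_0\,q^{a+b}(\pi(0)+q\pi(1))^{d-2}\big]\Big)_{a,b\in\{0,1\}}.$$

For example, $d=2$, $\pi(1)=0.1$, $q_0=0.99$ and $q=0.5$ give a threshold of about $2.535$. The moral graph already has linear treewidth at density $1.18$ [1].

## 6 CONCLUSIONS AND FUTURE WORK

For regular models, high-precision inference becomes hard exactly when the coupled findings percolate. At every density, absorbing the factorized findings and running message passing on tree components answers an asymptotically optimal fraction of queries. Random networks above the threshold are therefore hard benchmarks for every high-precision method, under worst-case assumptions alone.

The proof has limits. It is nonuniform, because the skeleton and its tilt are supplied as advice. It assumes binary hidden variables and positive tables. For $d\ge3$, it excludes nonfactorized tables whose pairwise determinant vanishes for some positive weights. It also excludes symmetric models, in which pendant trees carry no information.

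The main remaining question concerns precision. Our lower bound starts at a fixed power of $\log n$ bits, and says nothing about inverse-polynomial error. It would be interesting to know whether hardness begins as soon as the number of bits grows faster than $\log n$.
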